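# Degeneration of sparse quantized ReLU networks with one input: the count saturates at depth seven

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the functions ℝ → ℝ realized by ReLU networks with at most $M$ non-zero parameters, taken from a fixed dyadic grid of $q$ values. Milanta showed that, at unrestricted depth, the logarithm of this number has order $M\log M$. For every depth bound $L\ge5$ we determine the number itself up to a factor $e^{o(M)}$: its $M$-th root is asymptotic to $\kappa_L(q-1)M/(e\log^2M)$, with explicit constants $\kappa_5<\kappa_6<\kappa_7=1$. Depth seven is the smallest depth that gives, up to $e^{o(M)}$, as many functions as there are networks of all depths modulo permutations. At depths two, three and four the logarithm has order $\log M$, $M^{2/3}$ and $M\log M$. For ternary networks restricted to $[0,1]$, the leading constant at depth four is $7/18$.

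## 1 Notation

We write $\#A$ for cardinality, $[n]=\{1,\dots,n\}$ and $\rho(x)=\max(x,0)$. Logarithms are natural. Integers $a,b\ge0$ are fixed throughout, and implied constants may depend on them. Put
$$K=2^{a+b+1}-1,\qquad \mathbb Q_a^b=2^{-b}\{-K,\dots,K\},\qquad q=2K+1.$$
The *ternary* case is $a=b=0$.

### 1.1 Neural networks

**Definition 1** (Network)**.** A network of depth $L$ consists of affine maps $A_1,\dots,A_L$ with weights and biases in $\mathbb Q_a^b$. It realizes
$$A_L\circ\rho\circ\dots\circ\rho\circ A_1:\mathbb R\to\mathbb R.$$
Its hidden layers are numbered $1,\dots,L-1$. An *edge* is a non-zero weight or bias, and the *connectivity* is the number of edges.

We require every hidden node to have an outgoing edge. Deleting the other nodes, and any layers that become empty, changes no realization.

**Definition 2** (Cells)**.** The breakpoints available to layer 1 are the fractions $u/v$ with $|u|\le K$ and $v\in[K]$. Let $D-2$ be their number. They cut ℝ into $D-1$ open intervals, called *cells*. Put $\beta=D/(D+1)$.

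We always have $D\ge5$. In the ternary case $D=5$, and $(0,1)$ is a cell.

## 2 Introduction

Many networks can realize the same function. Milanta [1] proposed to measure this redundancy by comparing the number of quantized networks with the number of their realizations. For connectivity $M$ he found that both logarithms are $\Theta(M\log M)$, the upper bound being an encoding argument as in [2]. This leaves a factor $M^{\Theta(M)}$ undetermined, and his lower bound uses networks whose depth grows with $M$.

Depth matters because a quantized network pays for large numbers with edges. Consider $\rho(vx-u)$, where $0<u<v$ are coprime and $v$ is large. Layer 1 cannot compute it. Layer 2 needs about $v$ edges. Layer 3 needs only $O(\log v)$ edges once layer 2 holds powers of two, which all nodes can share. We show that effects of this kind remain visible in the count up to depth six.

The closest earlier result is the one in [1]. Ou and Bölcskei [3] determine metric entropies up to constant factors, for sparse networks with real weights and for fully connected quantized networks. Deng, Shen and Xiong [4] account for scalings and permutations in the covering numbers of a fixed architecture. Grillo and Montúfar [5] find open sets of identifiable real parameters when there are at least two inputs. These results do not give even the leading constant of the count studied here.

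Several ideas below are borrowed. Distinguishing functions through the zero crossings of their nodes is the method of [1]. The exponent $2/3$ arises as in the enumeration of convex lattice polygons [6, 7]. Spending almost all edges on data and few on shared machinery is Lupanov's principle [8]. Spanning-tree encodings are standard in circuit counting, and our greedy selection is Gilbert's argument [9]. An analogous saturation at bounded depth is known for rectifier circuits [10].

## 3 Problem

**Definition 3** (Families with bounded depth and connectivity)**.** For $2\le L\le\infty$, let $\mathcal N(L,M)$ be the set of networks of depth at most $L$ and connectivity at most $M$. Let $\overline{\mathcal N}(L,M)$ be its quotient by permutations of the nodes within hidden layers. Let $\mathcal F(L,M)$ be the set of realizations, and $\mathcal F(L,M)|_I$ the set of their restrictions to an interval $I$.

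Following [1], we speak of *degeneration* when $\log\#\mathcal F=o(\log\#\mathcal N)$. We ask which depth removes degeneration. We also ask which depth, if any, makes the inequality
$$\#\mathcal F(L,M)\le\#\overline{\mathcal N}(\infty,M)$$
tight up to $o(1)$ bits per edge.

## 4 Main result

The proofs are in the appendices. All asymptotics are for $M\to\infty$.

### 4.1 Depths two and three

**Theorem 1** (Degeneration)**.** *The following scalings hold.*

| | $\log\#\mathcal N(L,M)$ | $\log\#\mathcal F(L,M)$ |
|---|---|---|
| $L=2$ | $\Theta(M)$ | $D\log M+O(1)$ |
| $L=3$ | $\Theta(M\log M)$ | $\Theta(M^{2/3})$ |

### 4.2 Depth four

**Theorem 2** (Loss of a constant fraction)**.** *For every cell $I$,*
$$\log\#\big(\mathcal F(4,M)|_I\big)=\Big(\frac7{18}+o(1)\Big)M\log M.$$
*On the whole line,*
$$\frac7{18}-o(1)\le\frac{\log\#\mathcal F(4,M)}{M\log M}\le\beta+o(1).$$

Since $\log\#\mathcal N(\infty,M)=O(M\log M)$, degeneration occurs exactly for $L=2,3$.

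### 4.3 Depth five and beyond

**Theorem 3** (Saturation at depth seven)**.** *For $5\le L\le\infty$,*
$$\log\#\mathcal F(L,M)=M\log\frac{\kappa_L(q-1)M}{e\log^2M}+O\Big(\frac{M\log\log M}{\log M}\Big),$$
*where*
$$\kappa_5=\frac{D+1}{2(D+3)},\qquad\kappa_6=\frac{D+1}{D+3},\qquad\kappa_L=1\quad(L\ge7).$$
*The formula with $\kappa_L=1$ also holds for $\log\#\overline{\mathcal N}(\infty,M)$.*

For ternary weights the three constants are $3/8$, $3/4$ and $1$.

## 5 Conclusion

For sparse quantized ReLU networks with one input, depth four is the first to give the order $M\log M$. Depth five is the first to give the leading terms $M\log M-2M\log\log M$. Depth seven is the first to give the linear term as well, so greater depth gains at most a factor $e^{o(M)}$.

These are statements about counts. They do not say that each deep network can be rewritten at depth seven. The exact constant at depth four on the whole line remains open.

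## A Depths two and three

Let $V$ be the $D$-dimensional space of continuous functions that are affine on every cell, with a fixed norm. It has a basis $\varphi_1,\dots,\varphi_D$ of layer-1 outputs: $1$, $\rho(-x)$, and one function $\rho(2^{-b}(vx-u))$ for each breakpoint. We use three facts repeatedly.

* **(F1)** A layer-2 pre-activation with $j$ incoming edges lies in a fixed lattice of $V$ and has norm $O(j)$.
* **(F2)** An integer combination of the $\varphi_i$ of norm at most $h$ can be made a layer-2 pre-activation with $O(h)$ edges of weight $\pm1$. These come from $O(h)$ copies of the $\varphi_i$, which all nodes can share. This covers all affine functions with integer coefficients.
* **(F3)** A subset of a fixed lattice of rank $d$ whose norms sum to $O(M)$ has $O(M/h)$ elements of norm at least $h$. It has $O(h^d)$ other elements for $h\ge1$, and hence $O(M^{d/(d+1)})$ elements in all.

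In particular, layer 2 computes only $O(M^\beta)$ distinct functions. Their list can be chosen in $e^{O(M^\beta\log M)}$ ways.

*Proof of Theorem 1.*

**Step 1: (networks)** At depth two there are at most $M$ nodes, with at most $q^3$ choices each. Conversely, $\lfloor M/3\rfloor$ nodes can be given arbitrary non-zero parameters. At depth three, joining two hidden layers of size $\lfloor M/4\rfloor$ by a permutation matrix gives $\lfloor M/4\rfloor!$ networks. The upper bound $O(M\log M)$, at any depth, follows from Proposition 3 below and $\#\mathcal N\le M!\,\#\overline{\mathcal N}$.

**Step 2: (depth two)** By (F1) and (F2), $\#\mathcal F(2,M)=\Theta(M^D)$.

**Step 3: (depth three)** There are $\Theta(h^2)$ reduced fractions $u/v\in(0,1]$ with $v\le h$. Summing $\rho(vx-u)$ over any subset of them costs $O(h^3)$ edges. Different subsets give different breakpoints. Taking $h$ to be a small multiple of $M^{1/3}$ proves the lower bound.

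On one cell, a realization of depth three is $\theta+\sum_j\pm\rho(z_j)$ with $\theta\in\mathbb Q_a^b$. The $z_j$ are non-zero points of a fixed lattice of rank two, and $\sum\|z_j\|\le CM$. For $0<\tau<1$, the number of such signed multisets is at most
$$e^{\tau CM}\prod_{z\ne0}\big(1-e^{-\tau\|z\|}\big)^{-2}=e^{O(\tau M+\tau^{-2})}.$$
Take $\tau=M^{-1/3}$ and multiply over the cells. □

## B Reading nodes from their sum

Given a positive integer $R$, the *windows* are the intervals $t+\frac14\le Rx\le t+\frac34$ with $t\in\mathbb Z$. On each window, $y=\operatorname{dist}(Rx,2\mathbb Z)$ is an affine coordinate with range $[\frac14,\frac34]$.

**Lemma 1** (Reading)**.** *Let $H$ be an integer with $10\le10\Delta\le H\le M$. For each of at most $M$ windows $w$, let $S_w$ be a set of functions $v_1y+v_0$ with $v_0,v_1\in2^{-b}\mathbb Z\cap[-\Delta,\Delta]$. Put $N=\sum_w\#S_w$.*

*There are integers $A\in(5H,6H]$ and $A'\in(2H,3H]$, and a string of $O((1+N\Delta/H)\log M)$ bits, such that the string and the functions*
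$$F_w(y)=\sum_{v\in S_w}\rho\big(Ay-A'+v(y)\big),\qquad \tfrac14\le y\le\tfrac34,$$
*determine all the sets $S_w$.*

*Proof.* Call $v$ *bad* if the coefficient vector of $Ay-A'+v$ is parallel to a non-zero vector of $2^{-b}\mathbb Z^2$ of sup norm at most $2\Delta$. This lattice has $O(j)$ primitive vectors of norm $2^{-b}j$. Each has $O(H/j)$ multiples of norm at most $7H$. So only $O(H\Delta)$ coefficient vectors are bad.

For uniformly random $(A,A')$, a given $v$ is therefore bad with probability $O(\Delta/H)$. Fix $(A,A')$ with $O(N\Delta/H)$ bad pairs $(w,v)$. The string lists $A$, $A'$ and these pairs.

Subtract the bad terms from $F_w$. Each remaining term has positive slope and has its breakpoint in $(\frac14,\frac34)$. Two of them cannot share a breakpoint, since their coefficient vectors would then be parallel to their difference. Each term is thus recovered from one breakpoint and the jump of the slope there. □

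Suppose that we can realize the functions $F_w$ for every admissible $(A,A')$ and for each of $n$ different families $(S_w)$. Then we obtain at least $n\,e^{-O((1+N\Delta/H)\log M)}$ different realizations. Both remaining lower bounds use the lemma in this way.

## C Depth four

*Proof of Theorem 2.* Propositions 1 and 2 give the statement on a cell, and hence the lower bound on ℝ. For the upper bound on ℝ, fix the list of layer-2 functions. Each edge into layer 3 has $O(M^\beta)$ possible sources. The in-degrees and the weights in the last two affine maps can be chosen in $e^{O(M)}$ ways. □

**Proposition 1.** *For every cell $I$, $\log\#(\mathcal F(4,M)|_I)\ge(\frac7{18}-o(1))M\log M$.*

*Proof.* Fix $0<\varepsilon<1/9$ and put
$$k=\lceil\log^2M\rceil,\quad h=4\lfloor M^{1/3-\varepsilon}\rfloor,\quad J=\lfloor M^{1/9-\varepsilon}\rfloor,\quad\Delta_0=\lfloor M^{8/9-\varepsilon}\rfloor,\quad H=\lfloor M^{8/9}\rfloor.$$
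Choose $R=O(k)$ and an even integer $t_0=O(k)$ so that, with $\xi=Rx-t_0$, the interval $0\le\xi\le k+1$ lies in $I$. Number its windows $0,\dots,k$. On this interval,
$$y=\xi+2\sum_{t=1}^k(-1)^t\rho(\xi-t).$$

**Step 1: (paths)** For $t\in[k]$, let $E_t$ consist of the functions
$$(-1)^t\big((jh+u)(\xi-t)-u'\big),\qquad j\in[J],\quad h<u\le2h,\quad0\le u'<h/4,$$
with $u,u'$ integers. It has $d=Jh^2/4=\Theta(M^{7/9-3\varepsilon})$ elements.

A *path* is a sequence $(v_0,\dots,v_k)$ of affine functions of $\xi$ such that both coefficients of $v_0$ lie in $[\Delta_0]$ and $v_t-v_{t-1}\in E_t$. There are $\Delta_0^2d^k$ paths. If a path has parameters $(j_t,u_t,u_t')$, then
$$g=A\xi-A'+v_0+\sum_{t=1}^k(-1)^t\Big[\rho\big((2A+j_th)(\xi-t)\big)+\rho\big(u_t(\xi-t)-u'_t\big)\Big]$$
equals $Ay-A'+v_t$ on window $t$.

**Step 2: (realization)** Given $A,A'$ as in Lemma 1, place in layer 2 all ReLU terms that can occur in the brackets. Add $2^i$ and $\rho(2^i\xi)$ for $1\le2^i\le7H$. By (F2) this costs $O(k^2JH+k^2h^3)=o(M)$ edges.

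Using binary expansions for the affine part, a layer-3 node equal to $\rho(g)$ on the windows costs $2k+O(\log M)$ edges. We can therefore sum $m=(1-o(1))M/(2k)$ such nodes.

**Step 3: (separated paths)** Call a set of paths *separated* if any two distinct members $v,v'$ satisfy $v_t\ne v_t'$ for all $t$, and $v_t-v'_{t-1}\notin E_t$ for $t\ge1$. Such a set is determined by the sets $S_t$ of its $t$-th entries.

Choose $m$ paths one after another. Each earlier path forbids at most $2d+1$ values at each position, and each value occurs there in at most $d^k$ paths. The forbidden fraction is at most
$$m(k+1)(2d+1)/\Delta_0^2=O(M^{-\varepsilon}).$$
Hence there are at least $(\Delta_0^2d^k/2)^m/m!\ge d^{km}$ separated sets.

**Step 4: (conclusion)** Apply Lemma 1 with $\Delta=O(k\Delta_0)$ and $N\le M$. The string has length $o(M)$. The log-cardinality is therefore at least
$$km\log d-o(M)=\big(\tfrac7{18}-\tfrac32\varepsilon-o(1)\big)M\log M.$$
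Finally let $\varepsilon\to0$. □

**Proposition 2.** *For every cell $I$, $\log\#(\mathcal F(4,M)|_I)\le\frac7{18}M\log M+O(M\log\log M)$.*

*Proof.* By Theorem 1 we may assume that the depth is exactly four.

**Step 1: (setting)** Identify an affine function with its pair of values at the endpoints of $I$. At an endpoint $\pm\infty$ we use $\pm$ the slope. After a fixed rescaling, all pairs that occur lie in $\mathbb Z^2$, which we give the $\ell^1$ norm. A non-zero affine function that vanishes in $I$ has signs $(-,+)$ if it increases and $(+,-)$ if it decreases.

Absorbing absolute values of weights into $\rho$, we can write the realization on $I$ as
$$f=\theta+\sum_j\pm\rho(g_j),\qquad g_j=\sum_{i=1}^{k_j}\pm\rho(z_{ji}),\qquad\sum_j(k_j+1)\le M,$$
with $z_{ji}$ affine. Let $Z$ be the set of all $\pm z_{ji}$. Each layer-2 node contributes $O(1)$ elements to $Z$, so by (F1) the norms in $Z$ sum to $O(M)$. Every affine piece of every $g_j$ also has norm $O(M)$.

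By (F3), $\#Z=O(M^{2/3})$. We fix $Z$, at the cost of a factor $e^{o(M)}$. Its $n$-fold sumset satisfies
$$\#(nZ)\le C^nM^{n/2+1/6}.\tag{1}$$
This is clear for $n\le1$. For $n\ge2$, summands of norm at most $\sqrt M$ give $O(n^2M)$ sums. Only $O(\sqrt M)$ elements of $Z$ are larger, so (1) follows by induction.

**Step 2: (crossings)** A *kink* is a zero in $I$ of a non-zero element of $Z$. A *crossing* of $g_j$ is an isolated zero of $g_j$ that is not a kink. We record it by the affine piece of $g_j$ there, together with the sign of $\rho(g_j)$ in $f$. It is *large* if this piece has norm above $\sqrt M$. The function $g_j$ has at most $k_j+1$ crossings.

The function $f$ is determined by its first affine piece, its slope jumps at kinks, and the multiset of crossings. The first two items allow $e^{O(M^{2/3}\log M)}$ choices. The crossings that are not large form a multiset of size at most $M$ in a set of size $O(M)$, which allows $e^{O(M)}$ choices. It remains to count the multisets of large crossings.

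Consider a node $g$ with $k$ terms and large crossings $v_0,\dots,v_T$ at $x_0<\dots<x_T$. Let $n_t$ of its terms have their kink in $(x_{t-1},x_t)$. Then $\sum n_t\le k$, and $v_t-v_{t-1}$ is a sum of $n_t$ elements of $Z$.

One of these elements has norm at least $\|v_t\|/n_t$. To see this, let $x'\ge x_{t-1}$ be the last zero of $g$ before $x_t$, and let $v'$ be the piece just to its right. The pieces $v'$ and $v_t$ vanish in $I$ and have slopes of opposite signs. Thus $\|v_t-v'\|\ge\|v_t\|$, and $v_t-v'$ is a partial sum of our $n_t$ elements.

By dyadic rounding write $\|v_t\|=\Theta(M^{\alpha_t})$, where $\alpha_t\in[\frac12,1]$ takes $O(\log M)$ values. By (F3), the element just found has $O(n_tM^{1-\alpha_t})$ possible values.

**Step 3: (three descriptions)** We describe the large crossings of a node by *tokens*, which are grouped into classes. A class has a *length* $\ell$ and an *exponent* $\eta$, and contains at most $C^\ell M^{1+\eta}$ tokens.

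1. Use one token of length $k+1$. It gives the sign, $v_0$, and the successive differences. Its class fixes $k$, $T$ and all $n_t,\alpha_t$. Split each difference into the element found above and a member of $(n_t-1)Z$. By (1), we may take
$$\eta_1=1+\sum_{t=1}^T\Big(\frac{n_t}2+\frac23-\alpha_t\Big).$$
2. Use one token of length $k+1$, with the same class parameters, that gives the sign and all terms of $g$. Of these terms, $T$ are restricted as above. The others have $O(M^{2/3})$ values each. We may take
$$\eta_2=-1+\frac{2k}3+\sum_{t=1}^T\Big(\frac13-\alpha_t\Big).$$
3. Use one token of length 1 for each large crossing. Its class fixes $\alpha_t$ and has exponent $2\alpha_t-1\ge0$. These exponents sum to
$$\eta_3\le1+\sum_{t=1}^T(2\alpha_t-1).$$

On adding, the $\alpha_t$ cancel:
$$\eta_1+\eta_2+\eta_3\le1+\tfrac76k\le\tfrac76(k+1).$$
So every node has a description in which the positive parts of the exponents sum to at most $\frac7{18}(k+1)$. Choose such a description for each node that has a large crossing.

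**Step 4: (conclusion)** There are $(\log M)^{O(\ell)}$ classes of length $\ell$. Give each token the weight
$$\omega=M^{-\max(\eta,0)}(\log M)^{-C'\ell}.$$
For a large constant $C'$, all weights are at most $\frac12$ and their sum is at most $M$. Summing the product of the weights over all multisets of tokens gives $\prod(1-\omega)^{-1}\le e^{2M}$.

The multiset chosen for a network has total length at most $M$. Its product of weights is at least $M^{-7M/18}(\log M)^{-C'M}$. So at most $M^{7M/18}e^{O(M\log\log M)}$ such multisets occur. □

## D Depth five and beyond

We use the following constants.

| | $\sigma$ | $c_1=3-2\sigma$ | $c_2$ |
|---|---|---|---|
| $L=5$ | $\beta$ | $(D+3)/(D+1)$ | $2$ |
| $L=6$ | $\beta$ | $(D+3)/(D+1)$ | $1$ |
| $L\ge7$ | $1$ | $1$ | $1$ |

Thus $\kappa=\kappa_L=1/(c_1c_2)$. Put
$$\Psi_L=M\log\frac{\kappa(q-1)M}{e\log^2M},\qquad\delta=\frac{\log\log M}{\log M}.$$

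*Proof of Theorem 3.* Combine Propositions 3 and 4 with the inequalities $\#\mathcal F(7,M)\le\#\mathcal F(L,M)\le\#\overline{\mathcal N}(\infty,M)$ for $L\ge7$. □

**Proposition 3.** *For $L=5,6$ we have $\log\#\mathcal F(L,M)\le\Psi_L+O(\delta M)$. Moreover, $\log\#\overline{\mathcal N}(\infty,M)\le\Psi_\infty+O(\delta M)$.*

*Proof.*

**Step 1: (normal form)** For $L=\infty$, let $\Gamma$ be the undirected graph induced on all hidden nodes, and put $E_3=0$.

For $L=5,6$ it suffices to treat depth exactly $L$, since the bounds for smaller depths are smaller. Merge nodes that compute the same function, first in layer 2 and then in layer 3. Redirect their outgoing edges, keeping parallel edges separate. Let $\Gamma$ be the graph induced on layers $3,\dots,L-1$. Let $E_3$ count the edges entering layer 3, including biases.

Only $O(M^\beta)$ different functions can be computed in layer 3 from at most one edge. Hence
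$$E_3\ge2\,\#(\text{layer }3)-O(M^\beta).\tag{2}$$

**Step 2: (skeleton)** Each component of $\Gamma$ meets the last hidden layer. Choose a root there for each component. Let $\Gamma$ have $n$ nodes, and let $n_o$ and $n_e$ count its non-root nodes in odd and even layers.

The *skeleton* consists of a spanning tree of each component and all edges from hidden nodes to the output. It has
$$T=n_o+n_e+\#(\text{last hidden layer})\ge n$$
edges. There are at most $4^n$ rooted plane forests on $n$ nodes, and each child is one layer above or below its parent. So the skeleton, with its layers, can be chosen in $e^{O(n)}$ ways. This choice also numbers the nodes.

Put $\lambda=T+(1-\beta)E_3$. Each non-root node contributes at least 1 to $T$, and it contributes 2 if it lies in the last hidden layer. Together with (2) and $c_1\le2$, this gives in all three cases
$$\lambda\ge c_1n_o+c_2n_e-O(M^\beta).\tag{3}$$

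**Step 3: (the other edges)** The list of layer-2 functions and the positions of the edges entering layer 3 allow $M^{\beta E_3}e^{O(n+E_3+M^\beta\log M)}$ choices.

At most $E=M-T-E_3$ edges remain. Each is a bias, leaves the input, or joins two nodes of opposite parity in the same component. This gives $P\le n_on_e+3n+2$ positions, and at most $\binom{P+E}E$ multisets of positions. The values of all edges allow at most $(q-1)^M$ choices.

Let $\mu=\lambda+CM^\beta$ with $C$ large. By (3), the arithmetic–geometric mean inequality and $\beta>\frac12$, we have $P+M\le\kappa\mu^2/4$. Also $E\log(M/E)\le M-E=O(\mu)$. Therefore
$$\log\binom{P+E}E\le E\log M+E\log\frac{e\kappa\mu^2}{4M^2}+O(\mu).$$

**Step 4: (conclusion)** The integers $n,n_o,n_e,T,E_3$ take polynomially many values, so we may fix them. Since $E+\beta E_3=M-\lambda$, the logarithm of the count is at most
$$M\log(q-1)+(M-\mu)\log M+E\log\frac{e\kappa\mu^2}{4M^2}+O(\mu+M^\beta\log M).$$
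We have $\mu=O(M)$ and $\mu\log(M/\mu)\le\mu\log\log M+M/\log M$. So replacing the factor $E$ by $M$ costs $O(\mu\log\log M+M/\log M)$. With $\mu=tM/\log M$, the bound becomes
$$M\log\frac{(q-1)M}{\log^2M}+M\Big[\log\frac{e\kappa t^2}4-(1-C''\delta)t\Big]+O(\delta M).$$
The bracket is largest at $t=2/(1-C''\delta)$, where it equals $\log(\kappa/e)+O(\delta)$. □

For the matching construction we need to prescribe the values of layer-3 nodes on windows.

**Lemma 2** (Writing)**.** *Fix a bounded interval and let $R,H\le M$. Using $O(R^2H)$ shared edges in layers 1 and 2, we can add any number of layer-3 nodes with $O(R\log M)$ edges each. On every window in the interval, each node equals a separately prescribed function $u_1y+u_0$ with integers $0\le u_0,u_1\le10H$.*

*Proof.* Put $\xi_t=Rx-t$. The functions $\rho(\xi_t)$ and $\rho(4\xi_t+1)-\rho(4\xi_t)$ vanish on the windows to the left of $t/R$. On the windows to its right they equal $\xi_t$ and $1$. The change between consecutive prescribed functions is thus an integer combination of these two, with coefficients $O(H)$.

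For each $t$, place in layer 2 the three ReLU terms multiplied by every power of two up to $O(H)$. By (F2) this costs $O(R^2H)$ edges. Now expand the coefficients in binary. □

**Proposition 4.** *For $L=5,6,7$ we have $\log\#\mathcal F(L,M)\ge\Psi_L-O(\delta M)$.*

*Proof.* We use four kinds of nodes in consecutive layers: *code nodes*, *pair nodes*, *readers* and *collectors*. Code nodes lie in layer 2 if $L\le6$, and in layer 3 if $L=7$. For $L=5$ there are no collectors. The output is the sum of the last hidden layer. Almost all edges will join pair nodes to readers.

**Step 1: (parameters)** Put
$$k=\lceil c_2\log M\rceil,\quad B=k^3,\quad R=k^5,\quad G=\lceil M^{1/5}\rceil,\quad H=\lceil M^{7/8}\rceil.$$
Let $m=\lfloor M/(c_1B\log M)\rfloor$ and $n_1=Bm$. Let $p$ be the largest integer for which $n_2=Bp^2$ satisfies
$$2n_1+(k+3)n_2\le M-M/k^2.\tag{4}$$
Put $p'=\lfloor p/k^8\rfloor$. Then $p^2=\Theta(M/k^4)$, and
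$$kn_2=M-2n_1-3n_2-O(M/k^2),\qquad c_in_i\log M=M+O(M/k)\quad(i=1,2).\tag{5}$$

Number the cells from left to right. Fix a non-degenerate compact interval $I_c$ inside each cell $c$. Fix another one, $I_*$, in the first cell and strictly to the left of $I_1$. Let $\mathcal W_0$ be the set of windows contained in the intervals $I_c$. Let $\mathcal W_1$ and $\mathcal W_2$ be disjoint sets of $4Bk$ windows in $I_*$. They exist for large $M$, since $Bk=o(R)$.

**Step 2: (code nodes)** We construct families $U_1,\dots,U_{2B}$, each of $s\ge M^\sigma/k^{O(1)}$ nodes, at total cost $O(M/k^3)$. They will have two properties.

* (i) Each code node vanishes on $\mathcal W_1\cup\mathcal W_2$. On each window of $\mathcal W_0$ it is affine in $y$, with integer coefficients $O(M^{1/6})$.
* (ii) For $u_\nu\in U_\nu$ and $w_\nu\in\mathbb Q_a^b$, the restriction of $\sum_\nu w_\nu u_\nu$ to $\mathcal W_0$ determines every $w_\nu$, and every $u_\nu$ with $w_\nu\ne0$.

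For $L=7$, take $s=\lfloor M/k^{12}\rfloor$. Reserve $2k$ windows of $\mathcal W_0$ for each family. Give its members distinct non-zero patterns of constants $0,1$ on these windows, and the value 0 on all other windows. We call these patterns *signatures*. Both properties are immediate. By Lemma 2 the cost is $O(BsR\log M+R^2H)=O(M/k^3)$.

For $L=5,6$, choose points $x_{\nu,c}\in R^{-1}\mathbb Z$, distinct for different $\nu$, whose two adjacent windows lie in $I_c$. Going from cell to cell, we find a unique $z_\nu^*\in V$ that has slope 1 on the first cell and vanishes at $x_{\nu,c}$ for every $c$. The points stay in fixed compact subsets of the cells. So $\|z_\nu^*\|=O(1)$, and the absolute values of its slopes are bounded below.

Let $h=\lfloor M^{1/(D+1)}\rfloor$. The lattice generated by the $2^bR\varphi_i$ has $\Theta((h/R^3)^D)$ points $z$ within distance $h/R^2$ of $hz_\nu^*$. Let $U_\nu$ consist of $\rho(z)$ for $s=\Theta((h/R^3)^D)$ of these points. By (F2) the cost is $O(Bsh)=O(M/k^3)$.

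In cell $c$, such a $z$ has exactly one zero. It lies within $O(R^{-2})$ of $x_{\nu,c}$, and hence between the two adjacent windows. Moreover $z<0$ on $I_*$. Since $D\ge5$, property (i) follows.

Now consider $\sum w_\nu\rho(z_\nu)$. Its affine pieces on the two windows adjacent to $x_{\nu,c}$ differ by the piece of $\pm w_\nu z_\nu$ on cell $c$, with a known sign. This determines $w_\nu z_\nu$. Its slope on the first cell is $w_\nu h(1+O(R^{-2}))$, which determines $w_\nu$. This proves (ii).

**Step 3: (reference nodes)** Let $A,A'$ be in the ranges of Lemma 1. For each $r\in[B]$ we create two families of nodes, $X_{r,i,d}$ and $Y_{r,j,d}$, with $i,j\in[p]$ and $d\in[p']$. Give these $2B$ families signatures as in Step 2, once in $\mathcal W_1$ and once in $\mathcal W_2$. Write $\operatorname{sig}$ for the signature of the node in question. It vanishes on $\mathcal W_0$.

We also create nodes $X_i'$ and $Y_j'$ for $i,j\in[p]$. Using Lemma 2, prescribe the following values.

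| node | on $\mathcal W_0\cup\mathcal W_1$ | on $\mathcal W_2$ |
|---|---|---|
| $X_{r,i,d}$ | $(A+G(rp+i))y+\operatorname{sig}$ | $1+\operatorname{sig}$ |
| $Y_{r,j,d}$ | $A'+Gj+\operatorname{sig}$ | $\operatorname{sig}$ |
| $X'_i$ | $0$ | $(A+Gi)y$ |
| $Y'_j$ | $0$ | $A'+Gj+B$ |

Copy these nodes to later layers where needed, at one edge per layer. Since $pp'=O(M/k^{12})$, the total cost is $O(M/k^3)$.

**Step 4: (free choices)** A *configuration* consists of the following choices.

1. For each *block* $r\in[B]$, choose an $m$-element subset of $U_{2r-1}\times U_{2r}$. Each chosen pair $(u,u')$ gives a pair node computing $u+u'$.
2. Readers are indexed by $(r,i,j)\in[B]\times[p]^2$. Each chooses $k$ distinct blocks, one pair node in each, and $k$ non-zero weights. Call the resulting weighted sum $\Sigma$. We require every pair node to be used by some reader.
3. Each reader also chooses $d,d'\in[p']$. It computes $\rho(X_{r,i,d}-Y_{r,j,d'}+\Sigma)$.
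4. If $L\ge6$, collectors are indexed by $[p]^2$. For each $r$, choose a bijection from the readers with first index $r$ to the collectors. Collector $(i,j)$ applies $\rho$ to $X'_i-Y'_j$ plus the sum of its $B$ readers.

The edges that touch pair nodes or readers number $2n_1+(k+3)n_2$. All others number $O(M/k^3)$. By (4), the connectivity is at most $M$ for large $M$.

**Step 5: (recovering the configuration)** On each window of $\mathcal W_0\cup\mathcal W_1$, the output is the sum of the readers. Reader $(r,i,j)$ equals $\rho(Ay-A'+v)$ there, where
$$v=G(rp+i)y-Gj+\zeta,\qquad\zeta=\Sigma+\operatorname{sig}(X_{r,i,d})-\operatorname{sig}(Y_{r,j,d'}).$$

On $\mathcal W_2$, which we use only if $L\ge6$, each reader equals $1+\operatorname{sig}(X)-\operatorname{sig}(Y)$. So collector $(i,j)$ equals $\rho(Ay-A'+v)$ with $v=Giy-Gj+\zeta$. Here $\zeta\in\{-1,0,1\}$ is the sum of the signature differences of its readers.

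In both cases $v$ does not depend on $A,A'$. The coefficients of $\zeta$ are $O(kM^{1/6})$, and so are less than $G/2$ in absolute value. Rounding to multiples of $G$ therefore recovers the index of the node, and then $\zeta$. In particular, the functions $v$ on one window are distinct.

The sets $S_w$ of these functions determine the configuration:

* By (ii), the windows $\mathcal W_0$ give choice 2. They also give choice 1, because every pair node is used.
* The windows $\mathcal W_1$ give choice 3.
* The windows $\mathcal W_2$ give, for each collector and each $r$, the two reference nodes of its reader. This is choice 4.

Apply Lemma 1 with $\Delta=M^{3/4}$ and $N=O(RM)$. The string has length $O(M^{9/10})$. Up to this error in the logarithm, it suffices to count configurations.

**Step 6: (conclusion)** If choice 2 is made uniformly without the last requirement, a given pair node is unused with probability
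$$(1-k/n_1)^{n_2}\le e^{-kn_2/n_1}=O(1/M),$$
by (5) and $c_1\ge1$. Since $n_1=o(M)$, at least half of the choices meet the requirement.

Up to errors $O(\delta M)$, we obtain the following lower bounds.

| choice | number, at least | logarithm, at least |
|---|---|---|
| 1 | $(s^2/m)^{n_1}$ | $(2\sigma-1)n_1\log M$ |
| 2 | $\frac12\big[\binom Bk m^k(q-1)^k\big]^{n_2}$ | $kn_2\log\big(e(q-1)n_1/k\big)$ |
| 3 | $(p')^{2n_2}$ | $n_2\log M$ |
| 4 | $((p^2)!)^B$ if $L\ge6$, otherwise $1$ | $(2-c_2)n_2\log M$ |

The second row uses Stirling's formula and $\binom Bk\ge(1-1/k)B^k/k!$. By (5), its entry equals
$$M\log\frac{e\kappa(q-1)M}{\log^2M}-(2n_1+3n_2)\log M+O(\delta M).$$
Adding the four rows gives
$$\log\#\mathcal F(L,M)\ge M\log\frac{e\kappa(q-1)M}{\log^2M}-(c_1n_1+c_2n_2)\log M-O(\delta M).$$
By (5), $(c_1n_1+c_2n_2)\log M=2M+O(M/k)$. The right-hand side is therefore $\Psi_L-O(\delta M)$. □
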